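# Feature Learning and Benign Overfitting in One Run of Gradient Descent: Exact Dynamics of Two-Layer Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

Neural networks learn features from data, and they also fit label noise without losing accuracy. In regression, theory has explained these two behaviors in separate regimes. We prove that both occur in a single run of plain gradient descent on a standard two-layer network with a smooth activation such as softplus or GELU. The inputs are isotropic Gaussian, and the sample size can be as small as $d\,\mathrm{polylog}(d)$. For phase retrieval and XOR-type targets, we determine the training loss and the test risk along the trajectory. The network first learns the target, following a scalar differential equation. It then fits the noise at an explicit exponential rate. The training loss and the excess risk both tend to zero, at a sample size where no kernel method asymptotically beats the zero predictor. Our analysis of the second stage applies to every multi-index target: if the network generalizes before it begins to memorize, it still generalizes once the noise has been fitted.

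## 1. Introduction

Two properties of neural networks have shaped their recent theory. The first is *benign overfitting*: a model can drive its training loss far below the noise level and still predict well [2]. The second is *feature learning*: a network adapts its representation to the target, and so needs fewer samples than a kernel method [6, 7].

For networks trained by gradient descent on a regression loss, the proofs of these properties exclude each other. Benign overfitting is known for linear networks [10] and for networks that stay close to their linearization [4, 5]. With $n\ll d^2$ isotropic samples, such models cannot learn a generic quadratic function [3]. Results on feature learning avoid this barrier, but they use a few gradient steps, explicit regularization, or a model too small to fit the noise [6–8]. Montanari and Urbani [9] ask how the two pictures can be reconciled. In their model, a dynamical mean field calculation predicts that the features are lost when the noise is fitted.

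Our starting point is the work of Huang, Chen, Xu, Wang and Suzuki [1]. They follow gradient descent on noisy regression data from initialization to small training loss. Their network is linear, and their inputs are nearly orthogonal, which requires $d\gtrsim n$. They leave nonlinear networks open. We treat nonlinear networks with $n\gg d$, and we control the test risk as well. Near-orthogonality still drives the fitting of noise, but it now holds for the nonlinear part of the tangent features.

Our contributions are as follows.

- We derive the two-stage learning curve of a two-layer nonlinear network on a class of noisy quadratic targets (Theorem 4.1). To our knowledge, this is the first proof that plain gradient descent on a standard nonlinear network overfits benignly in regression at a sample size where all kernel methods fail.
- We show, for arbitrary multi-index targets, that fitting the noise preserves what the network has already learned (Theorem 4.2).
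- We introduce an energy estimate that separates memorization from feature learning. It does not need the tangent kernel to stay fixed. It needs only that the noise vector remains an approximate eigenvector.

## 2. Related Work

**Benign overfitting.** In linear regression, many weak directions absorb the noise [2], and this extends to two-layer linear networks [10]. In linearized networks, the high-degree part of the kernel plays the same role [3, 4]. We use this mechanism in our second stage. For nonlinear networks outside the kernel regime, the main guarantees concern classification with $n\ll d$ [11–13]. Regression is more delicate, because a nonlinear interpolator can be biased [14]. Other works study interpolators of minimal non-Euclidean norm [15, 16]. In particular, [15] shows that an intermediate inductive bias can beat both extremes, and our output scale plays a similar role.

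**Feature learning and phases of training.** The output scale and the symmetric initialization come from [18]. Bai and Lee [19] identified a regime in which second-order terms of a network matter although each neuron moves little. Hyperbolic growth laws like ours appear for linear networks in [1, 20]. Our first stage borrows the leave-one-out and random-sign ideas of Chen, Chi, Fan and Ma [8], who analyze one quadratic neuron without noise. Full trajectories are known for ReLU networks on orthogonal inputs [21]. Non-rigorous descriptions are available for large two-layer networks [9] and for quadratic networks with $n\asymp d^2$ [17].

## 3. Preliminaries

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. A function is identified with its values on the sample. For weights $U=(u_j)_{j\le m}$ we use $\langle U,V\rangle_m=\frac1m\sum_ju_j\cdot v_j$ and its norm $\|\cdot\|_m$.

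Let $\ell=\log d$. Constants $C$ depend only on the activation and on the fixed parameters $k,K,\lambda,\sigma_y$ below. The symbol $\tilde O(b)$ denotes a quantity of norm at most $C\ell^Cb$.

### 3.2. Data Model

The samples are independent, with
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f^*(x_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_y^2),$$
where $\sigma_y>0$ and the noise is independent of the inputs. Let $P$ be the projection onto an unknown $k$-dimensional subspace $\mathcal Z$, and let $z=Px$. A *multi-index target* is $f^*(x)=g(z)$ with $|g(0)|\le K$ and $|\nabla g(z)|\le K(1+|z|)^K$. By a *quadratic target* we mean
$$f^*=\lambda\varphi,\qquad \varphi(x)=x^\top Sx-\operatorname{tr}S,\qquad S=S^\top,\quad S^2=P,\quad \lambda>0. \tag{1}$$
Examples are phase retrieval, $(\beta\cdot x)^2-1$ with $|\beta|=1$, and the XOR function $x_1x_2$ in an unknown basis.

### 3.3. Neural Network Model and Gradient Descent

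The network has width $m=2p$ and output scale $\alpha$:
$$f_W(x)=\frac\alpha m\sum_{j=1}^ms_j\,\sigma(w_j\cdot x).$$
The signs are fixed, with $s_j=1$ and $s_{j+p}=-1$ for $j\le p$. We draw $w_j(0)=w_{j+p}(0)\sim\mathcal N(0,I_d/d)$ independently for $j\le p$, so the initial output is zero. The residual, training loss and excess risk are
$$r=y-f_W,\qquad L(W)=\tfrac12\|r\|_n^2,\qquad \mathcal R(W)=\|f_W-f^*\|_{L^2}^2 .$$
We run full-batch gradient descent,
$$w_j(t+\eta)=w_j(t)-\frac{\eta m}{\alpha}\nabla_{w_j}L(W(t)),\qquad t\in\eta\mathbb N, \tag{2}$$
and interpolate linearly between steps.

### 3.4. Neural Tangent Kernel

Define the tangent map and its adjoint by
$$J_WU(x)=\frac1m\sum_js_j\sigma'(w_j\cdot x)\,u_j\cdot x,\qquad (J_W^*v)_j=\frac{s_j}n\sum_iv_i\sigma'(w_j\cdot x_i)\,x_i .$$
The neural tangent kernel (NTK) is proportional to $J_WJ_W^*$, and (2) reads $W\leftarrow W+\eta J_W^*r$.

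We call a *kernel method* any procedure whose output lies in a function space of dimension at most $n$ that is chosen without knowledge of the labels or the target. This includes ridge and ridgeless regression with any kernel, and training of the linearized network.

## 4. Main Results

For $G\sim\mathcal N(0,1)$, put $c_1=\mathbb E\sigma'(G)$, $c_2=\mathbb E\sigma''(G)$ and $\kappa=\operatorname{Var}\sigma'(G)$. Set
$$\tau=n/d,\qquad \Lambda=\tau/\alpha,\qquad \mu=\kappa/\Lambda .$$

**Assumption 4.1.** *The dimension $d$ is sufficiently large, and for a sufficiently large constant $C_0$:*

*(1) $\sigma\in C^3$, its first three derivatives are bounded by $K$, and $c_2>0$.*

*(2) $\Lambda\ge\ell^{C_0}$ and $\tau\ge\Lambda^{10}$.*

*(3) $\tau\Lambda^3\le m\le d^{1/C_0}$.*

*(4) $\eta\le d^{-2}$.*

Condition (1) holds for softplus, GELU and SiLU, and it implies $\kappa>0$. The case $c_2<0$ follows by changing the signs of $\sigma$ and of the $s_j$. In condition (2), $\Lambda$ is the time scale of memorization, which must exceed the time scale of feature learning. Condition (3) gives the network more parameters than samples. We have not optimized the exponents.

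For example, one may take $\Lambda=\ell^{C_0}$, $n=d\Lambda^{10}$ and $m=\Lambda^{18}$, up to rounding. Then $\alpha=\sqrt m$, so this is the usual NTK parameterization, with $n=d\,\mathrm{polylog}(d)$ and polylogarithmic width.

### 4.1. A Two-Stage Dynamics for Learning and Memorization

Let $a(t)$ solve
$$\dot a=4c_2(\lambda-a)\sqrt{a^2+a_0^2},\qquad a(0)=0,\qquad a_0=\frac{\alpha c_2}{2d}. \tag{3}$$
This function has a plateau and then rises to $\lambda$ near time $\log(d/\alpha)/(4c_2\lambda)$. Put $t_1=\ell/(c_2\lambda)$ and $t_2=\mu^{-1}\log\Lambda$.

**Theorem 4.1.** *Let $f^*$ be a quadratic target. Under Assumption 4.1, with probability at least $1-n^{-2}$, for all $0\le t\le\Lambda\ell$,*
$$\mathcal R(t)=2k(\lambda-a(t))^2+\tilde O(\Lambda^{-1/3}),$$
$$2L(t)=2k(\lambda-a(t))^2+\sigma_y^2e^{-2\mu t}+\tilde O(\Lambda^{-1/3}).$$
*Moreover:*

- *(Feature learning.) The displacements $u_j=w_j(t_1)-w_j(0)$ recover the target subspace:*
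$$\frac\alpha m\sum_ju_ju_j^\top=\frac{2\lambda}{c_2}P+\tilde O(\Lambda^{-1/2}).$$
- *(Benign overfitting.) We have $\mathcal R(t)=\tilde O(1/\Lambda)$ on $[t_1,\Lambda\ell]$, and $L(t)=\tilde O(1/\Lambda)$ on $[t_2,\Lambda\ell]$.*

The second stage does not depend on the form of the target or on how the features were found.

**Theorem 4.2.** *Let $f^*$ be any multi-index target. Under Assumption 4.1, with probability at least $1-n^{-2}$, the following holds for all weights $W^\circ$ such that*
$$\varsigma:=\mathcal R(W^\circ)+\frac\alpha\Lambda\|W^\circ-W(0)\|_m^2+\Lambda^{-2}\le1 .$$
*After running (2) from $W^\circ$ for any time $t\le\Lambda\ell$,*
$$\|r-e^{-\mu t}\epsilon\|_n^2\le C\varsigma,\qquad \mathcal R\le C(1+t/\Lambda)\,\varsigma .$$
*If $W^\circ$ is the iterate $W(t_0)$, then $\varsigma\le\mathcal R(t_0)+C(1+t_0)/\Lambda$.*

Thus, if early stopping at a time $t_0\ll\Lambda$ would give a small risk, then continuing for time $\mu^{-1}\log(e/\varsigma)$ gives training loss $O(\varsigma)$ and excess risk $O(\varsigma\log(e/\varsigma))$.

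The standard dimension argument (see [22]) shows that kernels cannot match Theorem 4.1.

**Proposition 4.3.** *Rotate the target (1) uniformly at random. Every kernel method $\hat f$ satisfies*
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\ge\left(1-\frac{2n}{d^2}-\frac kd\right)\|f^*\|_{L^2}^2.$$

Table 1: Comparison with earlier analyses of trained networks.

| Work | Setting | Model | Samples | Features learned | Noise fitted benignly |
|---|---|---|---|---|---|
| [1] | Regression | Linear | $n\lesssim d$ | Linear | Test risk not studied |
| [11–13] | Classification | Nonlinear | $n\ll d$ | Yes | Yes |
| [4] | Regression | Linearized | $n\gg d$ | No | Yes |
| [6, 7] | Regression | Nonlinear, layer-wise | $n\gtrsim d$ | Yes | Not shown |
| [9] (heuristic) | Regression | Nonlinear | $n\gg d$ | Yes | No |
| This work | Regression | Nonlinear | $d\,\mathrm{polylog}(d)$ | Yes | Yes |

## 5. Proof Sketch

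Write $\omega_j(0)=(I-P)w_j(0)$. Let $o_1,\dots,o_p\in\mathcal Z^\perp$ be the orthonormal columns of the polar factor of $[\omega_1(0),\dots,\omega_p(0)]$, and put $o_{j+p}=o_j$. The point $O=(o_j)$ is very close to the initialization, and $f_O=0$. The variables $\zeta_{ij}=o_j\cdot x_i$, for $j\le p$, are independent standard Gaussians. The lemmas below hold with high probability and are proved in the appendix.

### 5.1. Analysis of Gradient Descent by Stages

**Stage 1: Feature learning.** The target directions start at size $d^{-1/2}$ and grow exponentially. Uniform convergence is too crude at that scale. We therefore compare gradient descent with an exact flow that sees only the inputs $(I-P)x_i$, to which we add the ideal growth in $\mathcal Z$. Define $\theta$ by $a=a_0\sinh2\theta$, so that $\dot\theta=2c_2(\lambda-a)$, and let
$$b_j(t)=e^{s_j\theta(t)S}Pw_j(0).$$

**Lemma 5.1.** *For a quadratic target and all $t\le2t_1$, we have $\max_j|w_j(t)|\le2$ and*
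$$\frac\alpha m\sum_j|w_j(t)-\omega_j(0)-b_j(t)|^2=\tilde O(1/\Lambda),\qquad \int_0^{2t_1}\|f_{W(t)}-a(t)\varphi\|_n^2\,dt=\tilde O(1/\Lambda).$$

**Stage 2: Memorization.** Let $\xi_i$ be the component of $x_i$ orthogonal to all $o_j$. Define
$$\psi_j=\frac1n\sum_i\epsilon_i\big(\sigma'(\zeta_{ij})-c_1\big)\xi_i,\qquad \Psi=(s_j\psi_j)_{j\le m},\qquad \rho=\Lambda\ell\,\tau^{-1/2}.$$
The noise pushes the weights along $\Psi$, and moving along $\Psi$ fits the noise. Both facts hold on a ball that is large enough to contain feature learning.

**Lemma 5.2.** *There is a vector $\tilde\epsilon$ with $\|\tilde\epsilon-\epsilon\|_n\le C\tau^{-1/2}$ such that, whenever $\|W-O\|_m\le2\rho$:*

*(i) $\|J_W^*\tilde\epsilon-\Psi\|_m=\tilde O(1/\alpha)$;*

*(ii) $\|\alpha J_W\Psi-\mu\tilde\epsilon-c_W\mathbf 1\|_n=\tilde O(\Lambda^{-5/2})$ for a scalar $c_W=\tilde O(1)$;*

*(iii) $|\langle v,\mathbf 1\rangle_n|\le C\|J_W^*v\|_m+\tilde O(\rho)\|v\|_n$ for all $v\in\mathbb R^n$.*

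An energy estimate then shows that the part of the residual not explained by the noise barely grows. The last lemma converts this into a bound on the test risk.

**Lemma 5.3.** *Let $W=O+h\Psi+\Delta$ with $0\le h\le1/\mu$ and $\|\Delta\|_m\le\rho$. Then*
$$\Big|\,\|f_W-f^*-\mu h\epsilon\|_n-\sqrt{\mathcal R(W)}\,\Big|\le C\sqrt{\alpha/\Lambda}\,\|\Delta\|_m+\Lambda^{-1}\big(1+\sqrt{\mathcal R(W)}\big).$$

## 6. Conclusion and Discussion

A standard two-layer network can learn features that no kernel method finds, and then fit the noise without losing them. We proved this for unmodified gradient descent with a nearly linear number of samples, and we obtained the learning curves explicitly.

The results have limits. As in [1], the training loss becomes small but is not shown to reach exactly zero, and our bounds cover a finite horizon. The first-stage analysis needs the nonzero eigenvalues of the target to have equal magnitude. The activation is smooth and the second layer is fixed. Our theorems therefore do not contradict the prediction of [9], where the second layer is trained from a smaller scale. Locating the boundary between the two behaviors is a natural next problem.

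## References

[1] W. Huang, W. Chen, Z. Xu, Z. Wang, T. Suzuki. Exact and rich feature learning dynamics of two-layer linear networks. CPAL, 2025.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[3] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[4] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

[5] J. Park, P. Bloebaum, S. Kasiviswanathan. Benign overfitting for regression with trained two-layer ReLU networks. arXiv:2410.06191.

[6] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. NeurIPS, 2022.

[7] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

[8] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.

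[9] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[10] N. Chatterji, P. Long, P. Bartlett. The interplay between implicit bias and benign overfitting in two-layer linear networks. JMLR, 2022.

[11] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.

[12] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.

[13] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. ICLR, 2024.

[14] O. Shamir. The implicit bias of benign overfitting. COLT, 2022.

[15] K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. ICML, 2022.

[16] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.

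[17] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.

[18] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[19] Y. Bai, J. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[20] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[21] J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data. arXiv:2605.27097.

[22] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[23] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[24] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields, 2015.

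[25] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[26] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A. Preliminary Lemmas

Each probabilistic statement below fails with probability at most $Cn^{-3}$, and we work on the intersection of these events. We use standard Gaussian concentration, singular value bounds and Bernstein's inequality [26], as well as the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

The constants in $\tilde O$ do not depend on $C_0$. Hence $\tilde O(\Lambda^{-c})=o(1)$ for each exponent $c>0$ that we use. Note also that $\alpha\ge\Lambda^9$ and $\tau\le m\le d^{1/C_0}$. Fix $M=C\sqrt\ell$ with $C$ large, and let $X$ be the input matrix.

**Lemma A.1.** *We have $\|X\|\le2\sqrt n$ and $\|y\|_n\le C$. For all $i$ and $j$,*
$$|x_i|\le2\sqrt d,\qquad |\epsilon_i|,|z_i|,|\zeta_{ij}|,\sqrt d\,|Pw_j(0)|\le M,\qquad |w_j(0)-o_j|\le C\sqrt{m/d}.$$
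*Moreover, for every unit vector $v$,*
$$\big\|(v\cdot x)\,\mathbf 1\{|v\cdot x|>M\}\big\|_n\le C\tau^{-1/2}. \tag{4}$$

*Proof.* Only (4) is not standard. Let $N=\lceil d/\ell\rceil$. There are at most $e^{3d}$ sets of $N$ rows, so every submatrix with $N$ rows has norm at most $C_1\sqrt d$. If $M^2>C_1^2\ell$, fewer than $N$ indices can satisfy $|v\cdot x_i|>M$. The sum of $(v\cdot x_i)^2$ over these indices is then at most $C_1^2d$. ∎

For $v\in\mathbb R^n$, put $H_v(w)=\frac1n\sum_iv_i\sigma''(w\cdot x_i)x_ix_i^\top$. The Jacobian of $(J_W^*v)_j$ in $w_j$ is $s_jH_v(w_j)$. Lemma A.1 gives
$$|(J_W^*v)_j|\le C\|v\|_n,\qquad \|H_v(w)\|\le C\big(M\|v\|_n+\|v\|_\infty/\tau\big). \tag{5}$$

Call a function of $(x,\epsilon/\sigma_y)\in\mathbb R^{d+1}$ an *atom* if it equals $\phi$ or $\phi\cdot(v\cdot x)$, where $|v|\le1$, $|\phi|\le1$, and $\phi$ is 1-Lipschitz and depends on at most $k+3$ linear forms. Let $\|F\|_{\mathcal A}$ be the infimum of the sum of absolute coefficients over representations of $F$ as a linear combination of atoms. Then $\|F\|_{L^2}\le\|F\|_{\mathcal A}$.

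**Lemma A.2.** *For all $F$ and $F'$,*
$$|\langle F,F'\rangle_n-\mathbb E FF'|\le\tilde O(\tau^{-1/2})\|F\|_{\mathcal A}\|F'\|_{\mathcal A}.$$
*In particular, $\big|\|F\|_n-\|F\|_{L^2}\big|\le\tilde O(\tau^{-1/4})\|F\|_{\mathcal A}$.*

*Proof.* We bound a projected Wasserstein distance, as in [23]. Let $q=2k+8$. For an orthonormal $q$-frame $V$ in $\mathbb R^{d+1}$, let $\mathcal W(V)$ be the 2-Wasserstein distance between the sample projected on $V$ and $\mathcal N(0,I_q)$. Since $q>4$, [24, Theorem 1] gives $\mathbb E\mathcal W(V)^2\le Cn^{-2/q}\le C/\tau$. Also, $\mathcal W(V)$ is an $n^{-1/2}$-Lipschitz function of the Gaussian data, and it is $C$-Lipschitz in $V$ when the data matrix has norm at most $C\sqrt n$. Gaussian concentration on a $1/n$-net of size $e^{Cd\ell}$ gives $\sup_V\mathcal W(V)\le C\sqrt{\ell/\tau}$.

A product of two atoms depends on one such projection. It has the form $\phi Q$, where $|\phi|\le1$, $\phi$ is 2-Lipschitz, and $Q$ is a product of at most two linear forms of norm at most one. Couple the projected sample point $\hat x$ optimally with a Gaussian $x$. By Cauchy–Schwarz,
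$$\mathbb E|\phi Q(\hat x)-\phi Q(x)|\le\mathbb E|Q(\hat x)-Q(x)|+2\,\mathbb E\big[|\hat x-x||Q(x)|\big]\le C\sqrt{\ell/\tau}.$$
Bilinearity finishes the proof. ∎

When a factor is $\epsilon$, $f^*$ or $\sqrt\tau\,\psi_j\cdot x$, we clip its argument at level $M$ before applying Lemma A.2. This does not change its values on the sample (for $\psi_j$, see Lemma A.4), and it changes the population quantities by $O(d^{-10})$. The clipped factor is bounded and Lipschitz with constants $\tilde O(1)$. In this way we obtain, uniformly over $|w|\le2$,
$$\Big|\frac1n\sum_i\epsilon_i\sigma'(w\cdot x_i)x_i\Big|+\|H_\epsilon(w)\|=\tilde O(\tau^{-1/2}). \tag{6}$$
For a quadratic target we have $\mathbb E\varphi=0$, $\mathbb E\varphi z=0$ and $\mathbb E\varphi zz^\top=2S$. Hence, again for $|w|\le2$,
$$\Big|\frac1n\sum_i\varphi(x_i)\sigma'(w\cdot x_i)x_i\Big|=\tilde O(\tau^{-1/2})\quad\text{if }w\in\mathcal Z^\perp, \tag{7}$$
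$$\|H_\varphi(w)-2c_2S\|\le\tilde O(\tau^{-1/2})+C|w-o_j|\quad\text{for every }j. \tag{8}$$

**Lemma A.3.** *Let $R_{w,u}(x)=\sigma((w+u)\cdot x)-\sigma(w\cdot x)-\sigma'(w\cdot x)\,u\cdot x$.*

*(i) For all $w$ and $u$, $\|R_{w,u}\|_n\le C(M|u|^2+|u|\tau^{-1/2})$.*

*(ii) If $|w|\le2$, then $R_{w,u}=R'+R''$ with $\|R'\|_{\mathcal A}\le CM|u|^2$ and $\|R''\|_n+\|R''\|_{L^2}\le C|u|\tau^{-1/2}$.*

*(iii) If $|w|\le2$, then $\sigma'((w+u)\cdot x)-\sigma'(w\cdot x)$ is $C|u|$ times an atom that depends only on $w\cdot x$ and $u\cdot x$.*

*Proof.* Part (i) follows from (4) and the bound $|R_{w,u}|\le C\min(|u\cdot x|^2,|u\cdot x|)$.

Suppose $|u|\le1$. For (iii), write the difference as $(u\cdot x)\int_0^1\sigma''((w+su)\cdot x)\,ds$. For (ii), write $R_{w,u}=(u\cdot x)^2\int_0^1(1-s)\sigma''((w+su)\cdot x)\,ds$. Let $R'$ be its product with a Lipschitz cutoff that equals 1 for $|u\cdot x|\le M|u|$ and 0 for $|u\cdot x|\ge2M|u|$. Then $R'$ is $CM|u|^2$ times an atom. The rest is bounded by (4) and Gaussian tails.

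If $|u|>1$, the difference in (iii) and the ratio $R_{w,u}/(u\cdot x)$ are bounded and $C|u|$-Lipschitz. This gives both claims, with $R''=0$. ∎

Decompose the tangent map at $O$ as
$$J_OU=c_1\Big(\frac1m\sum_js_ju_j\Big)\cdot x+\frac{c_2}m\sum_js_j\,u_j\cdot o_j+\Phi U . \tag{9}$$
Write $\bar\sigma=\sigma'-c_1$. By Gaussian integration by parts, $\Phi U$ equals $\frac1m\sum_js_j\bar\sigma(o_j\cdot x)\,u_j\cdot x$ minus its mean.

**Lemma A.4.** *(i) $\|\Phi U\|_{L^2}\le Cm^{-1/2}\|U\|_m$ and $\|\Phi U\|_n\le C\tau^{-1/2}\|U\|_m$ for all $U$.*

*(ii) $\|\sum_j\psi_j\psi_j^\top\|\le C/\tau$, $\ \max_{i,j}|\psi_j\cdot x_i|\le M\tau^{-1/2}$, and $\|\Phi^*\epsilon-\Psi\|_m\le1/\tau$.*

*(iii) $\|\alpha J_O\Psi-\mu\epsilon\|_n+\|\alpha J_O\Psi\|_{L^2}=\tilde O(\Lambda^{-5/2})$.*

*Proof.* (i) The gradient of $\Phi U$ is $\frac1m\sum_js_j[\sigma''(o_j\cdot x)(u_j\cdot x)o_j+\bar\sigma(o_j\cdot x)u_j]$. For $j\le p$, the $o_j$ are orthonormal and the $\bar\sigma(o_j\cdot x)$ are independent and centered. The Poincaré inequality gives the first bound.

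For the second, suppose first that all $u_j$ lie in the span of $O$. Then $\Phi U$ is a combination of at most $m^2$ fixed sub-Gaussian functions, with coefficients of absolute sum at most $\sqrt m\|U\|_m$. Their empirical inner products are within $\tilde O(n^{-1/2})$ of their means. Hence $\|\Phi U\|_n^2\le C\|U\|_m^2/m$.

Now let $\Phi_\perp$ be the restriction of $\Phi$ to weights orthogonal to this span. Put $D=(\bar\sigma(\zeta_{ij}))\in\mathbb R^{n\times p}$ and $\Gamma=DD^\top/p$. Entrywise concentration of $D^\top D$ gives $\|\Gamma\|\le Cn/m$, and $\Gamma_{ii}=\kappa+\tilde O(m^{-1/2})$. We have
$$n\,\Phi_\perp\Phi_\perp^*=\sum_{l=1}^{d-p}\operatorname{diag}(g_l)\,\Gamma\operatorname{diag}(g_l),$$
where the $g_l\sim\mathcal N(0,I_n)$ are independent of each other and of $D$. Clip their entries at $M$, which changes nothing with high probability. Given $D$, the summands are independent and positive semidefinite. Each has norm $\tilde O(n/m)$ and mean $(1-O(d^{-10}))\operatorname{diag}\Gamma$.

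By the matrix Bernstein inequality [25], a sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$, whose mean has norm at most $B'$, is within $C(\sqrt{BB'\log n}+B\log n)$ of its mean with probability $1-n^{-3}$. Therefore
$$\big\|\Phi_\perp\Phi_\perp^*-\tfrac\kappa\tau I\big\|=\tfrac1\tau\,\tilde O(\sqrt{\tau/m})=\tfrac1\tau\,\tilde O(\Lambda^{-3/2}), \tag{10}$$
which proves (i).

(ii) Let $D'=(\epsilon_iD_{ij})$, and let $\Xi$ have rows $\xi_i$. Then $[\psi_1,\dots,\psi_p]=\Xi^\top D'/n$. Entrywise concentration gives $\|D'\|\le C\sqrt n$. Since $D'$ has rank at most $p$ and is independent of $\Xi$, we get $\|\Xi^\top D'\|\le C\sqrt{dn}$.

Given $X$ and $O$, the variable $\psi_j\cdot x_i$ is centered Gaussian with variance at most $C\|X\|^2|x_i|^2/n^2\le C/\tau$. Finally, each component of $\Phi^*\epsilon-\Psi$ lies in the span of $O$, and its $p$ coordinates are centered averages of size $\tilde O(n^{-1/2})$.

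(iii) We have $J_O\Psi=c_1(\frac1m\sum_j\psi_j)\cdot x+\Phi_\perp\Phi_\perp^*\epsilon$. By (ii), $|\frac1m\sum_j\psi_j|\le C(m\tau)^{-1/2}$ and $\|\Psi\|_m\le C\tau^{-1/2}$. Now use (10) for the sample norm and (i) for the population norm, together with $\alpha(m\tau)^{-1/2}\le\Lambda^{-5/2}$. ∎

**Lemma A.5.** *If (2) starts at a point with $\|r\|_n\le C$, then its interpolated path satisfies*
$$\dot W=J_W^*r+E^{\rm gd},\qquad\max_j|E_j^{\rm gd}|\le1/d,\qquad \dot L\le-\tfrac\alpha2\|\dot W\|_m^2 .$$
*In particular, $\alpha\|W(t)-W(0)\|_m^2\le Ct$.*

*Proof.* Let $F(W)=J_W^*r(W)$. Then $F(W')-F(W)=(J_{W'}^*-J_W^*)r(W)+J_{W'}^*(f_W-f_{W'})$. Its $j$-th component has norm at most $C\sqrt d\,\|r(W)\|_n|w_j'-w_j|+C\alpha\|W'-W\|_m$. During one step, $F$ therefore changes by at most $C\sqrt d\,\eta$ times its size, both in $\|\cdot\|_m$ and in the maximum norm over neurons. This gives the claims on that step. The loss decreases, so we can continue by induction. The last bound follows from Cauchy–Schwarz. ∎

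## B. Stage-wise Analysis of Gradient Descent

### B.1. The First Stage

Put $\delta=\Lambda^{-1/2}$. We begin with a stability inequality that involves the Hessian of the reference residual only.

**Lemma B.1.** *Let $W,\bar W$ be weights and let $\bar r\in\mathbb R^n$. Put*
$$\Delta=W-\bar W,\qquad Z=\alpha\|\Delta\|_m^2,\qquad e=\bar r-r(W),\qquad \mathcal E=r(\bar W)-\bar r.$$
*Suppose that $|\Delta_j^\top H_{\bar r}(w)\Delta_j|\le q|\Delta_j|^2$ for all $j$ and all $w\in[\bar w_j,w_j]$. Then*
$$\alpha\langle J_W^*r(W)-J_{\bar W}^*\bar r,\Delta\rangle_m\le\big(q+C\delta^2+CM^2Z\big)Z+\|\mathcal E\|_n^2-\tfrac12\|e\|_n^2 .$$
*The same holds if one sample is omitted from all sums.*

*Proof.* The left side equals $\alpha\langle(J_W^*-J_{\bar W}^*)\bar r,\Delta\rangle_m-\langle e,\alpha J_W\Delta\rangle_n$, and its first term is at most $qZ$. By Lemma A.3(i),
$$\alpha J_W\Delta=f_W-f_{\bar W}+R=e+\mathcal E+R,\qquad \|R\|_n\le C(MZ+\delta\sqrt Z).$$
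Now apply Young's inequality. ∎

*Proof of Lemma 5.1.* All times lie in $[0,2t_1]$. Let $\Omega=(\omega_j)$ solve
$$\dot\omega_j=(I-P)(J_\Omega^*r^0)_j,\qquad r^0=y-f_\Omega,$$
starting from $\omega_j(0)$. This is gradient flow on the inputs $(I-P)x_i$.

**Step 1: $\Omega$ moves little.** Let $Z_0=\alpha\|\Omega(t)-\Omega(0)\|_m^2$. While all $|\omega_j|\le2$, the bounds (6) and (7) give $\langle y,f_\Omega\rangle_n\le\tilde O(\delta)\sqrt{Z_0}$. The energy identity yields
$$\frac{Z_0}t+\frac12\|f_\Omega\|_n^2\le\alpha\int_0^t\|\dot\Omega\|_m^2+\frac12\|f_\Omega\|_n^2=\langle y,f_\Omega\rangle_n .$$
So $\sqrt{Z_0}$ and $\|f_\Omega\|_n$ are $\tilde O(\delta)$. By (5)–(7), $|\dot\omega_j|=\tilde O(\delta)$. Hence the condition $|\omega_j|\le2$ persists, and
$$\sqrt\alpha\,\|\Omega-O\|_m+\|f_\Omega\|_n+\max_j|\omega_j-o_j|=\tilde O(\delta). \tag{11}$$

**Step 2: $\|r^0\|_\infty\le\sqrt\tau$.** Let $\Omega^{(i)}$ be the same flow with sample $i$ omitted. It is independent of $x_i$. At all times,
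$$|f_{\Omega^{(i)}}(x_i)|\le\frac{K\alpha}m\sum_j\int_0^{2t_1}|\dot\omega_j^{(i)}\cdot x_i|\,dt .$$
By the triangle inequality and the energy identity, the right side has conditional sub-Gaussian norm at most $C\alpha\int\|\dot\Omega^{(i)}\|_m\le C\sqrt{\alpha t_1}$. It is therefore $\tilde O(\delta)\sqrt\tau$ for all $i$.

Suppose the claim holds on $[0,t]$. Apply Lemma B.1 without sample $i$, taking $W=\Omega^{(i)}$, $\bar W=\Omega$ and $\bar r=r^0$. Then $\mathcal E=0$. While $Z\le\alpha\delta^2/m$, each $\Delta_j$ lies in $\mathcal Z^\perp$ and has norm at most $\delta$. Hence (5), (6), (8) and (11) allow $q=\tilde O(\delta)$.

The omitted sample contributes at most $C\sqrt{\tau d}/n=Cn^{-1/2}$ to each $|\dot\omega_j|$. Thus
$$\tfrac12\dot Z\le\tilde O(\delta)Z+C\sqrt{\alpha Z/n}.$$
This gives $\|\Delta\|_m\le Ct_1n^{-1/2}$, so the condition on $Z$ persists. It follows that
$$|f_\Omega(x_i)-f_{\Omega^{(i)}}(x_i)|\le C\alpha\sqrt d\,\|\Delta\|_m=\tilde O(\delta^2)\sqrt\tau.$$
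Since $|y_i|=\tilde O(1)$, we obtain $\|r^0(t)\|_\infty\le\sqrt\tau/2$. The claim follows by continuity.

**Step 3: the force in $\mathcal Z$ is small.** The label $y_i$ is unchanged by $z_i\mapsto-z_i$. Condition on everything except these $n$ independent signs. This fixes $\Omega$ and $r^0$. Then
$$N_j(t)=P(J_\Omega^*r^0)_j=\frac{s_j}n\sum_ir_i^0\sigma'(\omega_j\cdot x_i)z_i$$
is a Rademacher sum with sub-Gaussian norm $\tilde O(n^{-1/2})$. Taking a maximum over $j$ and integrating in time cost only logarithmic factors in that norm. Hence
$$\int_0^{2t_1}\max_j|N_j|\,dt=\tilde O(n^{-1/2}). \tag{12}$$

**Step 4: the reference trajectory.** Define
$$v_j=-s_j\frac{a\operatorname{tr}S}{\alpha c_2}\,o_j,\qquad \bar w_j=\omega_j+b_j+v_j,\qquad \bar r=r^0-a\varphi,\qquad \nu=\sqrt{\alpha/d}\;e^{\theta}.$$
Then $\bar W(0)=W(0)$. Since $0\le a\le\lambda$, we have $\sqrt{\alpha/d}\le\nu\le C$ and $a,\dot a\le C\nu^2$. Consequently $|b_j|=\tilde O(\nu/\sqrt\alpha)$ and $|v_j|+|\dot v_j|\le C\nu^2/\alpha$.

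We first bound $\mathcal E=r(\bar W)-\bar r=a\varphi-(f_{\bar W}-f_\Omega)$. Put $\pi_j=(b_j+v_j)\cdot x$, which is $\tilde O(\nu/\sqrt\alpha)$ on the sample. In
$$f_{\bar W}-f_\Omega=\frac\alpha m\sum_js_j\big[\sigma(\omega_j\cdot x+\pi_j)-\sigma(\omega_j\cdot x)\big],$$
replacing $\omega_j$ by $o_j$ costs $\tilde O(\nu\delta)$ in $\|\cdot\|_n$, by (11). Taylor expansion at $x_i$ then gives
$$\frac\alpha m\sum_js_j\Big[\sigma'(\zeta_{ij})\,b_j\cdot z_i+\sigma'(\zeta_{ij})\,v_j\cdot x_i+\tfrac12\sigma''(\zeta_{ij})(b_j\cdot z_i)^2\Big]+\tilde O(\nu/\sqrt\alpha).$$
The vectors $g_j=\sqrt d\,Pw_j(0)$, for $j\le p$, are independent standard Gaussians in $\mathcal Z$, and they are independent of $\zeta$. For every $i$, the averages over $j\le p$ of
$$\sigma'(\zeta_{ij})g_j,\qquad \sigma'(\zeta_{ij})\zeta_{ij},\qquad \sigma''(\zeta_{ij})g_jg_j^\top$$
are therefore within $\tilde O(m^{-1/2})$ of $0$, $c_2$ and $c_2P$. Up to $\tilde O(\nu\sqrt{\alpha/m})$, the three terms of the expansion equal $0$, $-a\operatorname{tr}S$, and
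$$\frac{\alpha c_2}{4d}\,z_i^\top\big(e^{2\theta S}-e^{-2\theta S}\big)z_i=a\,z_i^\top Sz_i .$$
This proves
$$\|\mathcal E\|_n=\tilde O(\nu\delta). \tag{13}$$

Next, $\bar r=(\lambda-a)\varphi+\epsilon-f_\Omega$. By (5), (6), (8), (11) and Step 2,
$$\|H_{\bar r}(w)-\dot\theta S\|\le\tilde O(\delta)+C|w-o_j|\qquad\text{for }|w|\le2. \tag{14}$$
Integrate (14) from $\omega_j$ to $\bar w_j$, and bound $J_\Omega^*\varphi$ by (7). Since $\dot b_j=s_j\dot\theta Sb_j$, we get
$$(J_{\bar W}^*\bar r)_j=\dot\omega_j+N_j+\dot b_j+\tilde O(a\tau^{-1/2})+\tilde O(\nu\delta/\sqrt\alpha).$$
Let $E=J_{\bar W}^*\bar r-\dot{\bar W}+E^{\rm gd}$. Using (12), Lemma A.5 and $\sqrt\alpha/\nu\le\sqrt d$, we conclude that
$$\int_0^{2t_1}\frac{\sqrt\alpha}{\nu}\max_j|E_j|\,dt=\tilde O(\delta). \tag{15}$$

**Step 5: comparison.** Use the notation of Lemma B.1, so that $\dot\Delta=J_W^*r-J_{\bar W}^*\bar r+E$. While $Z\le\delta$ and $\max_j|\Delta_j|\le\delta^{1/2}$, the bound (14) allows $q=\dot\theta+\tilde O(\delta^{1/2})$. Put $Y=Z/\nu^2$. Because $\dot\nu=\dot\theta\nu$, the leading growth cancels, and Lemma B.1 and (13) give
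$$\dot Y+\frac{\|e\|_n^2}{\nu^2}\le\tilde O(\delta^{1/2})Y+\tilde O(\delta^2)+2\sqrt Y\,\frac{\sqrt\alpha}\nu\max_j|E_j| .$$
Integrate from $Y(0)=0$ and use (15). This yields
$$\sup_tY+\int\frac{\|e\|_n^2}{\nu^2}\,dt=\tilde O(\delta^2).$$
For each neuron, (5) and (14) give $\frac d{dt}|\Delta_j|\le q|\Delta_j|+C\|e\|_n+|E_j|$. Dividing by $\nu$ and integrating shows that $|\Delta_j|=\tilde O(\delta)$. Both conditions therefore persist up to time $2t_1$.

The lemma now follows from (11), the bound on $v_j$, and the identity $e=f_W-a\varphi-f_\Omega$. ∎

### B.2. The Second Stage

*Proof of Lemma 5.2.* Let $\tilde\epsilon$ be the least-squares residual of $\epsilon$ on the affine functions. Then $\epsilon-\tilde\epsilon=\beta_0+\beta\cdot x$ has sample norm at most $C\tau^{-1/2}$, by a chi-squared bound. Lemma A.2 gives $|\beta_0|+|\beta|\le C\tau^{-1/2}$. Put $u_j=w_j-o_j$ and $\chi_j=\sigma'(w_j\cdot x)-\sigma'(o_j\cdot x)$.

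(i) By (9), $J_O^*\tilde\epsilon=\Phi^*\tilde\epsilon$. This is within $C/\tau$ of $\Psi$, by Lemma A.4. For a unit vector $v$, the product $\epsilon\chi_j\,(v\cdot x)$ has mean zero. Lemmas A.2 and A.3(iii) therefore give
$$|((J_W^*-J_O^*)\epsilon)_j|\le\tilde O(\tau^{-1/2})|u_j|.$$
By (4),
$$|((J_W^*-J_O^*)(\epsilon-\tilde\epsilon))_j|\le2\|(\beta_0+\beta\cdot x)\chi_j\|_n\le C\tau^{-1/2}\big(M|u_j|+\tau^{-1/2}\big).$$
The total error is $\tilde O(\rho\tau^{-1/2})=\tilde O(1/\alpha)$.

(ii) Let $F=(J_W-J_O)\Psi=\frac1m\sum_j\chi_j\,\psi_j\cdot x$. After clipping, $\|F\|_{\mathcal A}=\tilde O(\rho\tau^{-1/2})=\tilde O(1/\alpha)$. In $L^2$, the function $F$ is within $C\rho^2\tau^{-1/2}$ of
$$F_1=\frac1m\sum_j\sigma''(o_j\cdot x)(u_j\cdot x)(\psi_j\cdot x).$$
With the derivatives of $\sigma$ evaluated at $o_j\cdot x$,
$$\nabla F_1=\frac1m\sum_j\big[\sigma'''\,(u_j\cdot x)(\psi_j\cdot x)\,o_j+\sigma''\,(u_j\cdot x)\,\psi_j+\sigma''\,(\psi_j\cdot x)\,u_j\big].$$
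Each of the three sums has $L^2$ norm at most $C\rho(m\tau)^{-1/2}$. For the first, use the orthonormality of the $o_j$. For the second, use Lemma A.4(ii). For the third, condition on all $o_j\cdot x$. Since every $\psi_j$ is orthogonal to $O$, the conditional norm is the Frobenius norm of $\frac1m\sum_j\sigma''u_j\psi_j^\top$, and Lemma A.4(ii) applies again.

The Poincaré inequality and Lemma A.2 now give
$$\alpha\|F-\mathbb EF\|_n=\tilde O\big(m^{-1/2}+\rho+\tau^{-1/4}\big)=\tilde O(\Lambda^{-5/2}).$$
Take $c_W=\alpha\mathbb EF$ and add Lemma A.4(iii). Replacing $\epsilon$ by $\tilde\epsilon$ costs at most $C\mu\tau^{-1/2}$.

(iii) Take $U=(s_jo_j)$, so that $\|U\|_m=1$. By (9) and Lemma A.4(i), $\|J_OU-c_2\mathbf 1\|_n\le C\tau^{-1/2}$. Also $\|(J_W-J_O)U\|_n\le CM\rho$. Pair $J_WU$ with $v$ and use $c_2>0$. ∎

*Proof of Lemma 5.3.* Let $\bar W=O+h\Psi$. The paired neurons of $\bar W$ are $o_j\pm h\psi_j$, so the second-order terms of $f_{\bar W}$ cancel. Hence $f_{\bar W}-\alpha hJ_O\Psi$ is $\tilde O(\alpha\Lambda^3\tau^{-3/2})=\tilde O(\Lambda^{-3})$ in both the sample norm and $L^2$. Lemma A.4(iii) gives
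$$\|f_{\bar W}-\mu h\epsilon\|_n+\|f_{\bar W}\|_{L^2}=\tilde O(\Lambda^{-3/2}). \tag{16}$$
By (9), for some affine function $A$,
$$f_W-f_{\bar W}-f^*=A+\alpha\Phi\Delta+\alpha(J_{\bar W}-J_O)\Delta+\frac\alpha m\sum_js_jR_{\bar w_j,\Delta_j}-f^* .$$
Split each remainder as in Lemma A.3(ii). The terms $R''$ and $\alpha\Phi\Delta$ contribute at most $C\alpha\tau^{-1/2}\|\Delta\|_m=C\sqrt{\alpha/\Lambda}\,\|\Delta\|_m$ in both norms.

After clipping, the other terms sum to $F=A+F_1$, where
$$\|F_1\|_{\mathcal A}=\tilde O\big(\alpha h\tau^{-1/2}\rho+\alpha\rho^2+1\big)=\tilde O(\Lambda).$$
For the affine part, $\|A\|_{\mathcal A}\le\sqrt2\|A\|_{L^2}\le\sqrt2\|F\|_{L^2}+\tilde O(\Lambda)$. Lemma A.2 therefore gives
$$\big|\|F\|_n-\|F\|_{L^2}\big|\le\tilde O(\Lambda^{-5/2})\big(\|F\|_{L^2}+\Lambda\big).$$
Together with (16) and the triangle inequality, this proves the lemma. ∎

*Proof of Theorem 4.2.* Measure time from $W^\circ$, and put
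$$\gamma=e^{-\mu t},\qquad h=\frac{1-\gamma}\mu,\qquad \Delta=W-O-h\Psi,\qquad e=\gamma\tilde\epsilon-r .$$
Then $e$ is within $C\tau^{-1/2}$ of $f_W-f^*-\mu h\epsilon$. Initially, $\sqrt{\alpha/\Lambda}\,\|\Delta\|_m\le C\sqrt\varsigma$ by Lemma A.1, and $\|e\|_n\le C\sqrt\varsigma$ by Lemma 5.3. In particular, Lemma A.5 applies.

While $\|\Delta\|_m\le\rho$, we have $\|W-O\|_m\le2\rho$. Lemma 5.2(i) gives
$$\dot\Delta=-J_W^*e+E,\qquad E=\gamma(J_W^*\tilde\epsilon-\Psi)+E^{\rm gd},\qquad \|E\|_m=\tilde O(1/\alpha).$$
Since $\dot e=\gamma(\alpha J_W\Psi-\mu\tilde\epsilon)+\alpha J_W\dot\Delta$,
$$\frac12\frac d{dt}\|e\|_n^2=-\alpha\|J_W^*e\|_m^2+\alpha\langle J_W^*e,E\rangle_m+\gamma\langle e,\alpha J_W\Psi-\mu\tilde\epsilon\rangle_n .$$
By Lemma 5.2(ii) and (iii), the last term is at most $\tilde O(1)\|J_W^*e\|_m+\tilde O(\Lambda^{-5/2})\|e\|_n$. Young's inequality gives
$$\frac d{dt}\|e\|_n^2+\alpha\|J_W^*e\|_m^2\le\tilde O(1/\alpha)+\tilde O(\Lambda^{-5/2})\|e\|_n .$$
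Integrating over $[0,t]$ with $t\le\Lambda\ell$, we obtain
$$\sup_{[0,t]}\|e\|_n^2+\alpha\int_0^t\|J_W^*e\|_m^2\le C\varsigma+\tilde O(\Lambda^{-3})\le C\varsigma .$$
By Cauchy–Schwarz,
$$\sqrt{\alpha/\Lambda}\,\|\Delta(t)\|_m\le C\sqrt{(1+t/\Lambda)\varsigma}\le C\sqrt\ell .$$
Because $\sqrt{\alpha/\Lambda}\,\rho=\ell$, the condition $\|\Delta\|_m\le\rho$ persists. The bound on $e$ gives the first assertion, and Lemma 5.3 gives the second. The last assertion follows from Lemma A.5. ∎

### B.3. Combining the Stages

*Proof of Theorem 4.1.* By (3), $\dot a\ge2c_2(\lambda-a)(a+a_0)$. Hence
$$\frac{a+a_0}{\lambda-a}\ge\frac{a_0}\lambda e^{2c_2\lambda t},$$
and $\lambda-a(t)\le C/d$ for $t\ge t_1-1$.

*Times $t\le t_1$.* By Lemma 5.1, every subinterval of $[0,2t_1]$ of length $\Lambda^{-1/3}$ contains a time at which $\|f_W-a\varphi\|_n=\tilde O(\Lambda^{-1/3})$. Since $\mathbb E\varphi^2=2k$, at those times and at time zero we have
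$$2L=2k(\lambda-a)^2+\sigma_y^2+\tilde O(\Lambda^{-1/3}).$$
The loss is monotone and $a$ is Lipschitz, so this holds for all $t\le t_1$. On this interval $e^{-2\mu t}=1-\tilde O(1/\Lambda)$, which gives the formula for $L$.

By Lemmas A.1 and A.5, $\alpha\|W-O\|_m^2=\tilde O(1)$. Lemma 5.3 with $h=0$ gives $\|f_W-f^*\|_n=\sqrt{\mathcal R}+\tilde O(\delta)$. By (6) and Lemma A.2, $\langle\epsilon,f_W-f^*\rangle_n=\tilde O(\delta)$. Thus $2L=\mathcal R+\sigma_y^2+\tilde O(\delta)$, which gives the formula for $\mathcal R$.

*Feature learning.* Lemma 5.1 and the concentration of $\frac1p\sum_{j\le p}g_jg_j^\top$ give, at time $t_1$,
$$\frac\alpha m\sum_ju_ju_j^\top=\frac\alpha d\cosh(2\theta)P+\tilde O(\delta)=\frac2{c_2}\sqrt{a^2+a_0^2}\,P+\tilde O(\delta)=\frac{2\lambda}{c_2}P+\tilde O(\delta).$$

*Times $t\ge t_1$.* By Lemma 5.1, some $t_0\in[t_1-1,t_1]$ has $\|f_W-f^*\|_n=\tilde O(\delta)$. Rounding $t_0$ down to the time grid changes this by at most $C\alpha\eta$. Lemma 5.3 gives $\mathcal R(t_0)=\tilde O(1/\Lambda)$. So Theorem 4.2 applies to $W(t_0)$ with $\varsigma=\tilde O(1/\Lambda)$. For $t_1\le t\le\Lambda\ell$, it gives
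$$\mathcal R(t)=\tilde O(1/\Lambda),\qquad \|r(t)-e^{-\mu(t-t_0)}\epsilon\|_n=\tilde O(\delta).$$
Since $\mu t_0=\tilde O(1/\Lambda)$ and $e^{-\mu t_2}=1/\Lambda$, the remaining claims follow. ∎

*Proof of Proposition 4.3.* The centered quadratic forms split into two inequivalent irreducible representations of the orthogonal group. One is spanned by $|x|^2-d$. The other has dimension $d(d+1)/2-1\ge d^2/2$. The operator $\mathbb E[f^*\otimes f^*]$ commutes with rotations, so it is scalar on each of them.

Its eigenvalue on the first is $2\lambda^2(\operatorname{tr}S)^2/d\le\frac kd\|f^*\|_{L^2}^2$. Its eigenvalue on the second is at most $\frac2{d^2}\|f^*\|_{L^2}^2$. Hence the projection of $f^*$ onto an independent space of dimension at most $n$ has expected squared norm at most $(k/d+2n/d^2)\|f^*\|_{L^2}^2$. ∎
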